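# Prefix Sums with Subtraction: The Exact Depth of Zero-Deficiency Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prefix circuit on $n$ inputs has zero deficiency if its size and depth add up to $2n-2$. When every gate applies the underlying semigroup operation, the least depth of such a circuit is known to be about $1.440\log n$. We show that subtraction breaks this barrier, and we determine by exactly how much. Over any group, zero deficiency is attainable in depth about $1.313\log n$. The construction has exactly optimal depth for every $n$ in two models: linear circuits over any field, and circuits of arbitrary binary gates over a nontrivial finite group. The second model includes all Boolean circuits of fan-in two for prefix parity. In both models, with buffers not counted in the size, the optimal zero-deficiency depth at fan-out four is $1.5\log n\pm O(1)$, and five is the least fan-out that beats the constant $1.440$. We also determine the optimal depth at unbounded fan-out for every deficiency, up to an additive $O(\log\log n)$. In particular, depth $\log n+O(1)$ requires $(2+\Omega(1))n$ gates in both models.

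## 1. Introduction

For elements $x_0,\dots,x_{n-1}$ of a set with an associative operation, the prefix problem asks for all the products
$$y_j=x_0x_1\cdots x_j,\qquad 0\le j<n.$$
A prefix circuit computes them with two-input gates. Its *size* $S$ is the number of gates, its *depth* $D$ is the length of a longest path, and its *fan-out* is the largest out-degree of a node. Ladner and Fischer [1] achieved depth $\lceil\log n\rceil$ with at most $4n$ gates. Snir [2] proved that the *deficiency*
$$\Delta:=S+D-(2n-2)$$
is never negative. This raised the question of how shallow a circuit with $\Delta=0$ can be.

Zhu, Cheng and Graham [3] showed that a zero-deficiency circuit of depth $D$ can have $F_{D+3}-1$ inputs and no more, where $F_i$ are the Fibonacci numbers. The least depth is therefore about $1.440\log n$. Sheeran and Parberry [4] constructed zero-deficiency circuits of prescribed fan-out. Sobczyk and Zouzias [5] derived a family with fan-out three and depth about $1.893\log n$ from a Kronecker decomposition of the triangular all-ones matrix. Sergeev [6] then proved that the optimum at fan-out $s$ is $\log_{\alpha_s}n\pm O(1)$, where $\alpha_s$ is the positive root of $z^s=2+z+\dots+z^{s-2}$.

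These optimality results concern *semigroup circuits*, in which every gate joins the products of two adjacent intervals. The linear-algebraic formulation of [5] suggests a wider class, since a circuit for a matrix may subtract. Snir's inequality holds for arbitrary binary gates [2], so zero deficiency remains the best possible. Cancellation is already known to save gates at minimum depth. For $n$ a power of two and depth $\log n$, Sergeev [7] showed that semigroup circuits need $(3.5-o(1))n$ gates, whereas $(36/11+o(1))n$ XOR gates suffice for prefix parity.

**Table 1.** Coefficient of $\log n$ in the depth of zero-deficiency circuits, rounded to three decimals. The last column applies to the general circuits defined below.

| Fan-out | Kronecker circuits [5] | Semigroup optimum [3, 6] | This work: construction | This work: lower bound |
|---|---|---|---|---|
| 2 | 2 | 2 | 2 | 2 |
| 3 | 1.893 | 1.652 | 1.637 | 1.631 |
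| 4 | | 1.545 | **1.5** | **1.5** |
| 5 | | 1.497 | 1.438 | 1.431 |
| 6 | | 1.473 | 1.396 | 1.387 |
| unbounded | | 1.440 | **1.313** | **1.313** |

**Contributions.** Our constructions work over any group $G$ and use only the gates $uv$ and $uv^{-1}$. Our lower bounds hold for *general circuits*, by which we mean either of the following:

- $G$ is the additive group of a field, and each gate computes an arbitrary linear combination $\alpha u+\beta v$.
- $G$ is a finite group with $|G|\ge2$, and each gate computes an arbitrary function $G\times G\to G$.

We prove three results for these circuits.

1. The largest number of inputs of a zero-deficiency circuit of depth $D$ is exactly $W(D)$, where
$$W(0)=1,\quad W(1)=2,\quad W(2)=4,\qquad W(D)=W(D-1)+2W(D-3)+1 \tag{1}$$
(Theorems 1 and 2). Thus subtraction helps, and once it is available no other gate helps further.
2. For fan-outs three to six, subtraction improves on the semigroup optimum. Our bound is tight at fan-out four. Fan-out five already gives a smaller leading constant than semigroup circuits of unbounded fan-out (Theorem 3).
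3. We determine the trade-off between depth and deficiency up to an additive $O(\log\log n)$ (Theorem 4). It implies that depth $\log n+O(1)$ requires size $(2+\Omega(1))n$. We know of no earlier bound of this form for circuits that may use cancellation.

The constructions keep the chain-and-trees layout of [3, 4], and we count their inputs by summing along antidiagonals as in [6]. The main work lies in the lower bounds, because the nodes of a general circuit need not compute interval products.

**Notation.** Logarithms are binary, and groups are written multiplicatively. We put $(a,b]=\{a+1,\dots,b\}$ and $x_{(a,b]}=x_{a+1}\cdots x_b=y_a^{-1}y_b$. An index $j$ is *interior* to $(a,b]$ if $a<j<b$.

The output $y_0$ is the input node $x_0$. Every other output is a designated gate, and the remaining gates are *auxiliary*. Each gate has two incoming wires, possibly from the same node, and has a path to an output. The depth of a node $v$ is $d(v)$. A node *depends* on $x_i$ if the function it computes does. A family of functions *determines* $f$ if $f$ is a function of them.

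Finally, $\rho=1.6956\ldots$ is the real root of $z^3=z^2+2$, and $\gamma=1/\log\rho-1=0.3126\ldots$.

## 2. Two-sided sweeps

Let $\mathbf L_n$ be the lower triangular all-ones matrix and $\mathbf L_n^-=\mathbf L_n-\mathbf I_n$. For $n=n_1n_2$,
$$\mathbf L_n=\mathbf I_{n_1}\otimes \mathbf L_{n_2}+\mathbf L^-_{n_1}\otimes\mathbf 1\mathbf 1^\top=\mathbf L_{n_1}\otimes\mathbf 1\mathbf 1^\top-\mathbf I_{n_1}\otimes(\mathbf L^-_{n_2})^\top .$$
The circuits of [5] evaluate the first expression, which reaches each prefix from the left end of its block. The second appears there, transposed, as a step in a proof. It reaches each prefix from the right end. We choose between the two separately for each output, much as one chooses the signs in a signed-digit representation [8].

A *sweep* on $(a,b]$ consists of a binary tree that computes $x_{(a,b]}$ in some bracketing, together with one output gate for each tree gate. To the tree gate $x_{(a',b']}=x_{(a',c]}\,x_{(c,b']}$ we attach either
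$$y_c=y_{a'}\,x_{(a',c]}\qquad\text{or}\qquad y_c=y_{b'}\,x_{(c,b']}^{-1}. \tag{2}$$
Given $y_a$ and $y_b$, these gates compute all interior outputs, working from the root down. A sweep has $2(b-a-1)$ gates. Its tree reads only inputs, so the root may itself be used to compute $y_b$.

A sweep of length at least two can be *shortened* by one. Take a tree gate whose operands are both inputs, replace it by a single input, and delete its output gate, which no other gate reads. No depth or fan-out increases.

The following numbers will measure how long a sweep can be. Set $A(0,r)=A(h,0)=B(0,r)=1$, and for $h,r\ge1$ set
$$A(h,r)=2B(h-1,r),\qquad B(h,r)=B(h-1,r)+A(h-1,r-1). \tag{3}$$

**Lemma 1.** For $h\ge0$ and $r\ge1$,
$$B(h,r)\le A(h,r),\qquad A(h,r)+A(h,r-1)\le2B(h,r). \tag{4}$$
For $D\ge0$ and $E\ge1$,
$$1+\sum_{t=1}^D B(t-1,D-t+1)=W(D),\qquad \sum_{h=0}^E A(h,E-h)=2W(E-1). \tag{5}$$
Moreover, $W(D)=\Theta(\rho^D)$.

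*Proof.* We prove (4) by induction on $h$. For $h=0$ both parts are equalities. The two parts for $h-1$ give $A(h-1,r-1)\le B(h-1,r)$, which yields the first part for $h$. Next, $2B(h,r)-A(h,r)=2A(h-1,r-1)$. If $r=1$, this is $2\ge A(h,0)$. If $r\ge2$, it is at least $2B(h-1,r-1)=A(h,r-1)$. This proves the second part.

Denote the left-hand sides in (5) by $W'(D)$ and $V(E)$. Summing (3) gives $V(E)=2W'(E-1)$ for $E\ge1$, and $W'(D)=W'(D-1)+V(D-2)+1$ for $D\ge2$. The first values of $W'$ are $1,2,4$, so $W'=W$.

Finally, $w_D=W(D)+\frac12$ is positive and satisfies $w_D=w_{D-1}+2w_{D-3}$, as does $\rho^D$. By induction their ratio stays between two positive constants. ∎

## 3. Constructing zero-deficiency circuits

The rule is to compute each output from whichever end of its interval is ready first.

**Lemma 2.** Let $h+r\le D$, and suppose that one of the following holds.

1. Both $y_a$ and $y_b$ have depth at most $D-r$, and $b-a\le A(h,r)$.
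2. We have $r\ge1$, one of $y_a,y_b$ has depth at most $D-r$, the other has depth at most $D-r+1$, and $b-a\le B(h,r)$.

Then there is a sweep on $(a,b]$ whose tree has height at most $h$ and whose outputs have depth at most $D$.

*Proof.* By shortening, we may assume that $b-a$ equals its bound. We use induction on $h$. If $h=0$ or $r=0$, then $b-a=1$ and no gate is needed.

Otherwise split the interval at a point $c$ according to (3). In case 1 both parts have length $B(h-1,r)$. In case 2 the part next to the earlier end has length $B(h-1,r)$, and the other has length $A(h-1,r-1)$. Compute $y_c$ by (2) from an end of depth at most $D-r$. The trees of the two parts have height at most $h-1\le D-r$, so $d(y_c)\le D-r+1$. Each part of length $B(h-1,r)$ now satisfies case 2 with parameters $(h-1,r)$. The remaining part, if any, satisfies case 1 with parameters $(h-1,r-1)$. ∎

**Theorem 1.** If $D+1\le n\le W(D)$, then over any group there is a prefix circuit on $n$ inputs, with gates $uv$ and $uv^{-1}$, of depth $D$ and size $2n-2-D$.

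*Proof.* By (5), we can choose $0=m_0<m_1<\dots<m_D=n-1$ so that the block $J_t=(m_{t-1},m_t]$ has length at most $B(t-1,D-t+1)$. Join the blocks by the *chain*
$$y_{m_t}=y_{m_{t-1}}\,x_{J_t},\qquad t=1,\dots,D. \tag{6}$$
On $J_t$ use the sweep from case 2 of Lemma 2, with $h=t-1$, $r=D-t+1$, and the left end as the earlier one. Its tree has height at most $t-1$, so $d(y_{m_t})=t$ by induction, as the lemma requires. The depth is $D$ and the size is $D+2\sum_t(|J_t|-1)=2n-2-D$. ∎

**The first improvement.** The numbers of inputs compare as follows.

| $D$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| $F_{D+3}-1$ | 7 | 12 | 20 | 33 | 54 | 88 | 143 | 232 |
| $W(D)$ | 7 | 12 | 21 | 36 | 61 | 104 | 177 | 300 |

For $D=5$ a single subtraction is enough. Take the chain $y_0,y_1,y_3,y_7,y_{15},y_{20}$. Use complete trees on the first four blocks and a left-to-right serial tree on the last. Compute $y_{14}=y_{15}x_{15}^{-1}$, and compute every other output from the left. The circuit has $21$ inputs, depth $5$ and $35$ gates.

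## 4. A matching lower bound

Fix a general prefix circuit with $n\ge2$ inputs, depth $D$ and deficiency $\Delta$. The next lemma contains everything we use about its gates.

**Lemma 3.**

(a) Any $q$ nodes determine at most $q$ of the outputs.

(b) If a node $v$ determines $x_{(a,b]}$, where $a<b$, then $x_{(a,b]}$ determines $v$.

(c) If an output gate $y_j$ has operands $u,v$, and $v$ does not depend on $x_0$, then $y_j$ and $v$ determine $u$.

(d) Let $a<b$. Suppose that one of $y_a,y_b$ is determined by the other together with some nodes that do not depend on $x_0$. Then those nodes determine $x_{(a,b]}$.

*Proof.* In the linear model, "determined by" means "in the span of". Part (a) holds because the outputs are linearly independent. Part (b) holds because $x_{(a,b]}\ne0$, and (c) because the coefficient of $u$ cannot vanish.

In the finite model, $x\mapsto y$ is a bijection of $G^n$. So $q'$ outputs jointly take $|G|^{q'}$ values, which gives (a). In (b) we have $x_{(a,b]}=f(v)$ for a map $f:G\to G$ that is onto and hence bijective. For (c), write $y_j=\phi(u,v)$, fix $x_1,\dots,x_{n-1}$, and vary $x_0$. Then $v$ keeps a fixed value $c$ while $y_j$ takes all values. So $\phi(\cdot,c)$ is a bijection for every value $c$ that $v$ attains.

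For (d), in either model, change $x_0$ so that the given output equals the identity. This affects neither the nodes in question nor $x_{(a,b]}$, and the other output now equals $x_{(a,b]}^{\pm1}$. ∎

**Accounting for the deficiency.** Define
$$m_t=\max\{j:d(y_j)\le t\},\qquad J_t=(m_{t-1},m_t].$$
Then $m_0=0$, $m_D=n-1$ and $m_t<2^t$. Outputs with index in $J_t$ have depth at least $t$. If $J_t$ is nonempty, then $d(y_{m_t})=t$.

We find a forest inside the circuit, with one tree $T_t$ rooted at $y_{m_t}$ for each nonempty $J_t$. Take these $t$ in increasing order, and first add $y_{m_t}$ as a new root. For each $i\in J_t$ there is a path from $x_i$ to $y_{m_t}$ all of whose nodes depend on $x_i$. Its nodes before the last have depth less than $t$, so none of them is an output. Add this path up to the first node that is already in the forest.

The trees are disjoint, their leaves are $x_1,\dots,x_{n-1}$, and their only outputs are their roots. By construction,
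$$i\le m_t\ \Longrightarrow\ x_i\text{ lies in some }T_{t'}\text{ with }t'\le t\qquad(i\ge1). \tag{7}$$
A forest node is *below* $v$ if it lies in the subtree of $v$, which includes $v$ itself.

A *side wire* is a wire that enters a gate of the forest but is not a forest edge. Suppose there are $R$ trees, $N$ side wires, $p$ auxiliary gates in the forest, and $p'$ auxiliary gates outside it. The forest has $p+R$ gates and $n-1+p$ edges, so $N=p+2R-(n-1)$. Since $S=n-1+p+p'$, we obtain
$$\Delta=(N-R)+p'+(D-R). \tag{8}$$
Every tree receives a side wire, because its root depends on $x_0$, which is not a leaf. All three terms in (8) are therefore nonnegative, and we recover Snir's inequality.

Call a forest node *clean* if no side wire enters its subtree. A clean node is computed by a read-once formula in the leaves below it, and does not depend on $x_0$.

If the operands of $y_j$ are an output $y_k$ and a clean node $v$, we say that there is a *link* with *tail* $k$, *head* $j$ and *carrier* $v$. Its *span* is $I=(\min(j,k),\max(j,k)]$, and its *slack* is $D-d(y_k)\ge1$. By Lemma 3(d) and (b), $v$ and $x_I$ determine each other.

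**Lemma 4.** If $\Delta=0$, then every index $j\ge1$ is the head of a link. Moreover, all $D$ blocks are nonempty, and for each $t$ there is a link from $m_{t-1}$ to $m_t$.

*Proof.* By (8), all blocks are nonempty, every non-output node lies in the forest, and each $T_t$ receives exactly one side wire. Let $u_t$ be the source of that wire. We show by induction on $t$ that $u_t=y_{m_{t-1}}$ and that the wire enters the root.

Call a node *marked* if it depends on both $x_0$ and $x_{m_{t-1}}$. By (7), neither of these is a leaf of a tree $T_{t'}$ with $t'\ge t$. So if a node of such a tree is marked, then $u_{t'}$ is marked and has a path of positive length to that node. In particular, $u_t$ is marked.

Among the marked nodes with a path to $u_t$, including $u_t$ itself, choose $w$ of least depth. By the preceding observation, $w$ is in no $T_{t'}$ with $t'\ge t$. Nor is it a non-root node of an earlier tree, since those nodes are clean by induction. Hence $w$ is an output. Its index is at least $m_{t-1}$ and $d(w)\le d(u_t)\le t-1$, so $w=y_{m_{t-1}}$. This node has depth exactly $t-1$. It follows that $w=u_t$, and that the side wire enters the only node of $T_t$ of depth $t$, which is the root.

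Thus every non-output node is clean. Each output gate has an operand that depends on $x_0$, and this operand must be an output. By Lemma 3(a) the other operand is not an output, so it is clean. ∎

**The geometry of links.** The next two lemmas do not assume $\Delta=0$.

Each index is the head of at most one link, and depth increases from tail to head. So the links contain no undirected cycle, since the deepest index on a cycle would be the head of two links. In particular, distinct links have distinct spans and distinct carriers.

A link is *closed* if every index interior to its span is the head of a link. A *piece* is either a span with its carrier, or a singleton $\{i\}$, $i\ge1$, with carrier $x_i$.

**Lemma 5.**

(a) If two pieces intersect, then one carrier is below the other, and the piece with the lower carrier is contained in the other piece. If two disjoint pieces lie in a common span, then neither carrier is below the other.

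(b) If an endpoint of a link is interior to a span $I$, then the span of that link is a proper subset of $I$.

(c) If $I$ is the span of a closed link, then the links whose spans are proper subsets of $I$ are exactly the $|I|-1$ links with head interior to $I$. All of them are closed.

*Proof.* (a) The carriers of intersecting pieces $I,I'$ share a leaf, so one is below the other. Say the carrier $v'$ of $I'$ is below the carrier $v$ of $I$. Then $v$ depends on the leaves below $v'$ only through $x_{I'}$, and this dependence is nontrivial because the pieces intersect. Any single variable of $I'$ can move $x_{I'}$ to any value. Hence, among the leaves below $v'$, the node $v$ depends on exactly those in $I'$. In other words,
$$I\cap\{i:x_i\text{ is below }v'\}=I'.$$
This gives $I'\subseteq I$. It also shows that no piece contained in $I\setminus I'$ has its carrier below $v'$, which is the second assertion.

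(b) A span with endpoint $j$ contains exactly one of $j$ and $j+1$, whereas $I$ contains both. Now apply (a).

(c) Let $I=(a,b]$. By (b), the given link and the $b-a-1$ links with interior heads have all their endpoints in $\{a,\dots,b\}$. They form a spanning tree of this set, so no other link has both endpoints in it. The smaller links are closed because their interior indices are interior to $I$. ∎

**Lemma 6.** If a closed link has slack at most $r$ and its carrier has depth at most $h$, then its span has length at most $B(h,r)$.

*Proof.* Let the span be $(a,b]$ and the carrier $v$. We use induction on $b-a$, and may assume $b-a\ge2$.

By Lemma 5(c), the length of a closed span equals the number of spans it contains, itself included. The maximal proper subspans of $(a,b]$ are disjoint, so their lengths add up to $b-a-1$. They therefore cover $(a,b]$ except for one index $i$.

The corresponding links form a path between $a$ and $i-1$ and a path between $b$ and $i$; either path may be empty. Their heads are distinct and differ from $a$ and $b$, so the paths are directed away from $a$ and from $b$. On the path starting at the tail of the given link, the slacks are at most $r,r-1,\dots$. On the path starting at its head, they are at most $r-1,r-2,\dots$.

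Call these upper bounds the *ranks* of the subspans. They are positive. Give the piece $\{i\}$ rank $0$. Each rank occurs at most twice, and ranks $0$ and $r$ occur at most once. By Lemma 5(a), the carriers of the ranked pieces are below $v$, and none is below another.

For $w$ below $v$, let $\ell(w)$ be the total length of the ranked pieces whose carriers are below $w$.

*Claim.* If $d(w)\le e$ and these pieces have rank at most $q$, then $\ell(w)\le A(e,q)$. If in addition $q\ge1$ and at most one of them has rank $q$, then $\ell(w)\le B(e,q)$.

We prove the claim by induction on $e$. It is trivial when $\ell(w)\le1$, which covers $e=0$ and $q=0$. If $w$ is itself the carrier of a ranked span, the outer induction gives $\ell(w)\le B(e,q)\le A(e,q)$. Otherwise the pieces are divided between the two operands of $w$, and (3) and (4) give the following bounds.

- If at most one piece has rank $q$, then $\ell(w)\le B(e-1,q)+A(e-1,q-1)=B(e,q)\le A(e,q)$.
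- If two pieces of rank $q$ lie below different operands, then $\ell(w)\le2B(e-1,q)=A(e,q)$.
- If they lie below the same operand, then $\ell(w)\le A(e-1,q)+A(e-1,q-1)\le2B(e-1,q)=A(e,q)$.

This proves the claim. Taking $w=v$, $e=h$ and $q=r$ proves the lemma. ∎

**Theorem 2.** In each of the two general models, a zero-deficiency prefix circuit with $n\ge2$ inputs and depth $D$ exists if and only if $D+1\le n\le W(D)$. The least depth for $n$ inputs is
$$\min\{D:W(D)\ge n\}=(1+\gamma)\log n\pm O(1).$$

*Proof.* Existence is Theorem 1. Conversely, by Lemma 4, each of the $D$ blocks $J_t$ is the span of a closed link. That link has slack $D-t+1$ and a carrier of depth at most $t-1$. Lemma 6 gives $1\le|J_t|\le B(t-1,D-t+1)$, and (5) gives $D+1\le n\le W(D)$.

For the least $D$ with $W(D)\ge n$ we have $n>W(D-1)\ge D$, so this depth is attained. The asymptotic form follows from Lemma 1. ∎

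Over an infinite group, some restriction on the gates is necessary. An arbitrary gate could encode both of its operands, so the root of a tree could encode its whole block. Every output in $J_t$ would then be one gate away from that root and $y_{m_{t-1}}$, giving zero deficiency with $n=2^D$.

## 5. Bounded fan-out

We follow the convention of [6]. A circuit may contain buffers (identity nodes), which count towards the depth but not the size. Fan-out $s$ means that every node, including every buffer, has out-degree at most $s$.

Our constructions place the gates on levels so that each value is read by at most $s-1$ gates per level. A chain of buffers carries the value from level to level, which gives fan-out $s$.

**Theorem 3.**

(a) Every general zero-deficiency prefix circuit of fan-out $s\ge2$ has depth at least $\log n+\log_s n-O(1)$.

(b) For $2\le s\le6$, every $n\ge2$ and every group, there is a zero-deficiency prefix circuit with gates $uv$ and $uv^{-1}$, fan-out $s$, and depth at most $\log_{\beta_s}n+O(1)$. Here $\beta_s$ is the positive root of the equation below.

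| $s$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Equation | $z^2=2$ | $z^6=7z+2$ | $z^3=4$ | $z^8=8z^2+15z+2$ | $z^4=2z+4$ |

*Proof.* (a) Removing the buffers preserves the size and does not increase the depth. By Snir's inequality the depth remains $D$, so Lemma 4 applies to the resulting circuit.

Follow links backwards from any index in $J_t$. By Lemmas 4 and 5(b), we arrive at $m_{t-1}$. So in the buffered circuit, every output in $J_t$ is reachable from $y_{m_{t-1}}$ in at most $D-t+1$ steps. Also, $J_t$ is the span of a carrier of depth at most $t-1$. Hence
$$|J_t|\le\min\{2^{t-1},\,2s^{D-t+1}\}.$$
Let $\theta=D\log s/(1+\log s)$, so that $2^\theta=s^{D-\theta}$. Use the first bound when $t-1\le\theta$ and the second otherwise. Summing the two geometric series gives $n\le1+6\cdot2^\theta$, which proves (a).

(b) A *$q$-split* divides $(a,b]$ into $q$ consecutive parts. It multiplies the first $\lfloor q/2\rfloor$ parts serially from the left, multiplies the others serially from the right, and multiplies the two results. For $q=2,\dots,6$, the distances of the parts from the root are
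$$(1,1),\quad(1,2,2),\quad(2,2,2,2),\quad(2,2,2,3,3),\quad(3,3,2,2,3,3).$$
By (2), the $q-1$ outputs at the boundaries between parts can all be computed on one level. Of these gates, $\lfloor q/2\rfloor-1$ read $y_a$, another $\lceil q/2\rceil-1$ read $y_b$, and the one attached to the root may read either. The *load* of the split is the pair consisting of the numbers of reads of $y_a$ and of $y_b$.

For each $s$ we fix a *pattern* that occupies $g$ levels.

- For $s=2,4,6$, take one $s$-split with load $(s/2,\,s/2-1)$. Here $g=1$.
- For $s=3$, take a $3$-split with load $(1,1)$. On the next level, split its parts into $4,2,3$ parts, with loads $(1,2),(0,1),(1,1)$. Here $g=2$. There are seven final parts at distance $3$ and two at distance $4$.
- For $s=5$, take a $5$-split with load $(2,2)$. On the next level, split its parts into $5,5,6,4,5$ parts, with loads $(2,2),(2,2),(2,3),(1,2),(2,2)$. Here $g=2$. There are eight final parts at distance $4$, fifteen at distance $5$ and two at distance $6$.

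On each level, a pattern reads its left end at most $\lfloor s/2\rfloor$ times, its right end at most $\lceil s/2\rceil-1$ times, and each interior boundary at most $s-1$ times. Let $e_1,\dots,e_q$ be the distances of the final parts, and let $e=\max e_i$. In each case $\sum_i\beta_s^{-e_i-g}=1$.

Apply the pattern recursively to all parts at once. With tree height at most $h$ and $r$ levels for the outputs, we obtain a sweep of length
$$C(h,r)=\begin{cases}\sum_i C(h-e_i,\,r-g)&\text{if }h\ge e\text{ and }r\ge g,\\ 1&\text{otherwise.}\end{cases}$$
Use the chain (6) with $|J_t|=C(t-1,D-t)$. Place the tree of $J_t$ on levels below $t$, the chain gate on level $t$, and the interior outputs on levels $t+1,\dots,D$.

A tree node is read by at most two gates, and they lie on different levels. An output is read at most $s-1$ times per level, because the allowances for a left end and a right end add up to $s-1$. The chain gate uses the left-end allowance of $y_{m_{t-1}}$ on level $t$, before the sweep of $J_t$ needs it. So the circuit has fan-out $s$, depth $D$ and zero deficiency.

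It has $1+\sigma_{D-1}$ inputs, where $\sigma_E=\sum_{h=0}^E C(h,E-h)$. Put $K=qe$. For $E\ge e+g$, summing the recurrence over $e\le h\le E-g$ gives
$$\sigma_E\ge\sum_i\bigl(\sigma_{E-e_i-g}-(e-e_i)\bigr)\ge\sum_i\sigma_{E-e_i-g}-K.$$
As $q\ge2$, this implies $\sigma_E-K\ge\sum_i(\sigma_{E-e_i-g}-K)$. Also $\sigma_E\ge E+1$, so $\sigma_E-K\ge1$ for $E\ge K$. Induction now gives $\sigma_E=\Omega(\beta_s^E)$. Shortening the sweeps yields every smaller number of inputs down to $D+1$. ∎

At fan-out four, both bounds are $1.5\log n\pm O(1)$. For the golden ratio $\varphi$ we have
$$\varphi^8=21\varphi+13<23\varphi+10=8\varphi^2+15\varphi+2,$$
so $\beta_5>\varphi$. Five is therefore the least fan-out at which general zero-deficiency circuits beat the Fibonacci constant $1/\log\varphi\approx1.440$.

## 6. Positive deficiency

We return to unbounded fan-out. When $\Delta>0$, some outputs may be computed from nodes that are neither outputs nor clean. We show that there are few such outputs, and apply Lemma 6 between them.

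**Lemma 7.** Let a general prefix circuit have $n\ge2$ inputs, depth $D$ and deficiency $\Delta$. Suppose that $\Delta+D\le\mu=2^\kappa$ for an integer $\kappa<D$, and put $H=D-\kappa$. Then $n=O(\mu H^5\rho^H)$, with an absolute constant.

*Proof.* We use the forest of Section 4. By (8), $N+p'\le\Delta+D\le\mu$.

A node of $T_{t'}$ of depth at least $e$ lies within distance $t'-e$ of the root, so there are fewer than $2^{t'-e+1}$ such nodes. Summing over $t'\le t$, we find that
$$\text{the trees }T_{t'}\text{ with }t'\le t\text{ contain fewer than }4\mu\text{ nodes of depth at least }t-\kappa. \tag{9}$$

*Step 1: few outputs are exceptional.* Call a node *low* if it is clean and has depth less than $H$. Call a link low if its carrier is low. Each input is below at most $H$ low nodes, and so its index lies in the spans of at most $H$ low links.

Let $Z$ be the set of nodes that are neither outputs nor low. It contains $p'$ nodes outside the forest. By (9) with $t=D$, it contains fewer than $4\mu$ forest nodes of depth at least $H$. Each remaining node of $Z$ has depth less than $H$ and lies on the forest path from the end of a side wire to a root. There are at most $NH$ of these. Thus $|Z|\le5\mu H$.

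Call $j\ge1$ *exceptional* if it is not the head of a low link. The operands of an output gate cannot both be outputs, by Lemma 3(a). They cannot both be clean, since the gate depends on $x_0$. So each exceptional $y_j$ has an operand $u\in Z$.

First consider the exceptional outputs whose other operand is an output or lies in $Z$. By induction on depth, all $n$ outputs are determined by $Z$ together with the outputs not of this kind. By Lemma 3(a), at most $|Z|$ outputs are of this kind.

For the rest, the other operand $v_j$ is low. Fix $u\in Z$, and let $j_1<\dots<j_q$ be the indices of this kind that use $u$. By Lemma 3(a), any one node occurs as $v_j$ for at most two of them. Let $j<k$ be two of these indices. By Lemma 3(c), $y_j$ and $v_j$ determine $u$, so $y_j,v_j,v_k$ determine $y_k$. By Lemma 3(d), $v_j$ and $v_k$ determine $x_{(j,k]}$.

If $q\ge2$, put $i=j_{\lfloor q/2\rfloor}+1$. Whenever $j<i\le k$, the leaf $x_i$ must be below $v_j$ or below $v_k$. So it is below all the $v_j$ with $j<i$, or below all the $v_k$ with $k\ge i$. It follows that $\lfloor q/2\rfloor\le2H$.

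Altogether there are at most $(4H+2)|Z|=O(\mu H^2)$ exceptional indices.

*Step 2: few indices of a block are bad.* Fix $t>\kappa$. Call a link *good* if it is closed, both of its endpoints lie in $J_t$, and its carrier has depth less than $t-\kappa$. A good link has slack at most $D-t$. By Lemma 6 and (5), its span has length at most
$$B(t-\kappa,D-t)\le W(H).$$

Call $j\in J_t$ *bad* if it is not the head of a good link. A bad index that is not exceptional is the head of a low link of one of three kinds.

- The link is not closed. Then its span contains an exceptional index. There are $O(\mu H^3)$ such low links.
- Its tail lies outside $J_t$. Then its span contains $m_{t-1}+1$ or $m_t+1$. There are at most $2H$ such low links.
- Both endpoints lie in $J_t$, and the carrier has depth at least $t-\kappa$. By (7) and (9), there are fewer than $4\mu$ such links.

So $J_t$ contains $O(\mu H^3)$ bad indices.

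*Step 3: covering the block.* Call $j\in J_t$ *exposed* if it is not interior to the span of a good link. Call a good link *maximal* if its span is in no larger good span. By Lemma 5(a) and (b), the maximal good links have disjoint spans and exposed endpoints. In particular, they form disjoint undirected paths.

By Lemma 5(c), an exposed index that is not bad is the head of a maximal good link. Follow such links backwards from an exposed index. The depths decrease and stay between $t$ and $D$, so we reach a bad index in fewer than $H$ steps. Hence there are at most $2H$ exposed indices per bad index, and $O(\mu H^4)$ in all.

Every other index of $J_t$ is interior to a maximal good span. That span has length at most $W(H)$, and its left endpoint is exposed. Therefore $|J_t|=O(\mu H^4\rho^H)$. There are $H$ values of $t>\kappa$, and $m_\kappa+1\le\mu$. Summing proves the lemma. ∎

**Theorem 4.** Let $n\ge2$ and $0\le\Delta<n$ be integers, and put $\lambda=\log\frac{n}{\Delta+1}$. In each of the two general models, the least depth of a prefix circuit with $n$ inputs and deficiency at most $\Delta$ is
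$$\log n+\gamma\lambda\pm O(\log(\lambda+2)).$$
The upper bound holds over any group with the gates $uv$ and $uv^{-1}$.

*Proof.* Write $\eta=\log(\lambda+2)$. We may assume that $n$ is large.

*Lower bound.* We may assume $D\le2\log n=2\lambda+2\log(\Delta+1)$. Then
$$\Delta+1\le\Delta+D\le(2\lambda+3)(\Delta+1).$$
Put $\kappa=\lceil\log(\Delta+D)\rceil$ and $\lambda'=\log n-\kappa$, so that $\lambda-O(\eta)\le\lambda'\le\lambda$. If $\lambda'\le0$, then $\lambda=O(1)$ and the trivial bound $D\ge\log n$ suffices.

Otherwise $H=D-\kappa>0$, and Lemma 7 gives $\lambda'\le H\log\rho+5\log H+O(1)$. Either $H\ge2\lambda'$ or $\log H=O(\eta)$. In both cases $H\ge(1+\gamma)\lambda'-O(\eta)$. Therefore $D=\kappa+H\ge\log n+\gamma\lambda-O(\eta)$.

*Upper bound.* If $\Delta\le\log^2n$, then $\log n=\lambda+O(\eta)$, and Theorem 1 suffices.

Otherwise divide $(0,n-1]$ into $M=\lfloor\Delta/4\rfloor$ nonempty intervals, each of length at most $\lceil n/M\rceil=O(2^\lambda)$. By (5), for every $E\ge1$ some pair with $h+r=E$ has $A(h,r)\ge2W(E-1)/(E+1)$. So we can choose $h$ and $r$ with
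$$A(h,r)\ge\lceil n/M\rceil,\qquad h+r\le(1+\gamma)\lambda+O(\eta).$$
On each interval use the sweep from case 1 of Lemma 2. Compute the outputs at the ends of the intervals by applying the Ladner–Fischer circuit [1] to $x_0$ and the $M$ tree roots.

The depth is at most $h+\lceil\log(M+1)\rceil+r\le\log n+\gamma\lambda+O(\eta)$. The size is at most $2(n-1-M)+4(M+1)$, so the deficiency is at most $2M+O(\log n)\le\Delta$. ∎

**Corollary.** For $k\ge0$, every general prefix circuit of depth at most $\log n+k$ has size at least
$$2n+\frac{n}{2^{k/\gamma}(k+2)^{O(1)}}-\log n-k-3.$$
In particular, prefix parity in depth $\log n+O(1)$ requires $(2+\Omega(1))n$ gates over the full binary Boolean basis.

*Proof.* Let $\Delta$ be the deficiency, so that $S=2n-2-D+\Delta$. The case $\Delta\ge n$ is immediate. Otherwise Theorem 4 gives $\gamma\lambda-O(\log(\lambda+2))\le k$, and hence $\lambda\le k/\gamma+O(\log(k+2))$. Substitute $\Delta=n2^{-\lambda}-1$. ∎

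## 7. Conclusion

For linear circuits, the setting suggested by [5], the depth of zero-deficiency prefix sums can be lowered to about $1.313\log n$ and no further. The same exact answer holds for arbitrary binary gates over a nontrivial finite group. The constructions need inverses, so they do not apply to the carry operator of an adder. At bounded fan-out, the leading constant is settled for $s=2$ and $s=4$. For $s=3,5,6$ our upper and lower constants differ by less than $0.01$, and the exact values for these and larger fan-outs remain open.
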